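# THE SHARP MINIMAX THRESHOLD FOR VARIABLE CLUSTERING IN *G*-MODELS

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a Gaussian copula $G$-model, two of $p$ variables share a cluster when they have the same copula correlation with every other variable. Bunea, Giraud and Luo showed that the MCord separation needed to recover the clusters from $n$ observations is of order $\sqrt{\log(p)/n}$, with a constant between $0.6$ and $8\pi$. We prove that the constant is $4+2\sqrt2$ whenever $p\to\infty$ and $\log p=o(n)$. Below this threshold the minimax error probability tends to one. Above it the error decays polynomially in $p$, with an exponent that we compute. We also find the second-order term of the threshold. A polynomial-time procedure based on ranks attains these limits, so unknown margins cost nothing. Unlike the rate, the constant depends on the size of the smallest cluster: it is at most $4\sqrt2$ without singletons, and it equals $2\sqrt2$ when all clusters have size $p^{1-o(1)}$.

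*Keywords and phrases:* variable clustering, block correlation matrix, copula models, exact recovery, sharp minimax constant, normal scores.

## 1. Introduction

Model-based variable clustering defines a partition of the coordinates of $\mathbf X\in\mathbb R^p$ through the law of $\mathbf X$, and estimates it from $n$ independent observations. In the model of Bunea, Giraud and Luo [2], the partition is given by the blocks of the copula correlation matrix $R$. A separation measure, $\mathrm{MCord}(R)$, governs how hard it is to recover.

The main result of [2], its Theorem 2, shows that every estimator has worst-case error probability at least $1/7$ when the separation is below $(0.6+o(1))\sqrt{\log(p)/n}$. Its Corollary 1 guarantees recovery once the constant exceeds $8\pi\approx25.1$. The expanded version [3] treats a covariance analogue of MCord, and [7] treats matrix-valued data. Both give the separation only up to constant factors. To our knowledge, neither the optimal constant nor the existence of a sharp transition has been established.

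This paper settles both questions over the class of matrices considered in [2]. The results are as follows.

*1: The exact threshold.* Theorem 1 in Section 3 is a non-asymptotic formula for the minimax separation at a given error level. It places the transition at
$$(4+2\sqrt2)\sqrt{\log(p)/n}\approx 6.83\sqrt{\log(p)/n}.$$
In Theorem 2 of [2], the constant $0.6$ can therefore be replaced asymptotically by $4+2\sqrt2$, and the probability $1/7$ by $1-o(1)$. Neither can be improved further.

*2: The error exponent and the second-order term.* The same formula gives the decay of the minimax risk above the threshold. When $(\log p)^3=O(n)$, it locates the transition to within $O(1/\sqrt{n\log p})$. These consequences form Corollary 1.

*3: The effect of cluster size.* A central message of [2] is that the rate does not depend on the size $m$ of the smallest cluster. Theorem 2 shows that the constant does, and determines it for large clusters.

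*4: An optimal algorithm.* Section 4 gives a procedure that attains the bound of Theorem 1. It needs no knowledge of the margins, the separation or the number of clusters.

The proofs are in Appendix A.

### 1.1. Contrast with support recovery

For an $s$-sparse mean in $d$ independent standard Gaussian coordinates, exact support recovery has the threshold $\sqrt{2\log(d-s)}+\sqrt{2\log s}$; see [4], and [5] for dependent noise. One term controls false positives and the other controls missed signals. Our threshold has the same form, and this balance of errors is borrowed from that literature.

The difficulty specific to clustering is to decide which tests count. There are about $p^3$ correlation differences and $p^2$ pairs to separate, and the noise level varies from pair to pair. A direct union bound gives the constant $2\sqrt6+4\approx8.90$. We show that $p^2$ null comparisons suffice, and that only $O(p)$ pairs can be both poorly separated and noisy. We then construct a family in which these two counts are attained together.

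Some of our tools are known. Standardizing Cord by the standard deviation of the difference of two variables is the idea behind the sCOD statistic of [3]. Klaassen and Wellner [6] proved that normal scores are efficient in the bivariate Gaussian copula model. The high-dimensional comparison (12) below is proved in [8] for van der Waerden scores. We include a short proof for the scores used here and claim no novelty for it.

## 2. Gaussian copula *G*-models and cluster separation

Let $p\ge3$. We assume that $\mathbf X$ has continuous margins $F_a$, and that the vector with coordinates $Y_a=\Phi^{-1}(F_a(X_a))$ has law $\mathcal N(0,R)$. Following [2], set
$$\mathrm{Cord}(a,b)=\max_{c\ne a,b}|R_{ac}-R_{bc}|.$$
The relation $\mathrm{Cord}(a,b)=0$ is an equivalence relation. Its classes, called groups or clusters, form the partition $G(R)$, written $G^{block}$ in [2]. The separation $\mathrm{MCord}(R)$ is the minimum of $\mathrm{Cord}(a,b)$ over pairs in different groups, with $\min\emptyset=\infty$.

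For $0<r\le1$ and $m\ge1$, let $\mathcal R_{r,m}(\eta)$ be the set of correlation matrices for which $\mathrm{MCord}(R)>\eta$, all entries are at least $-r$, and all groups have at least $m$ elements. The last two conditions are vacuous when $r=m=1$, so $\mathcal R_{1,1}(\eta)$ is the class $\mathcal R(\eta)$ of [2]. Define
$$\mathcal E_{r,m}(\eta)=\inf_{\widehat G}\sup_{R\in\mathcal R_{r,m}(\eta)}\ \sup_{F_1,\dots,F_p}\mathbf P\big(\widehat G\ne G(R)\big),\qquad 
\eta^*_{r,m}(\delta)=\inf\{\eta\ge0:\mathcal E_{r,m}(\eta)\le\delta\}.$$
Estimators may be randomized. The risk $\mathcal E_{r,m}$ is non-increasing in $\eta$.

We write $\bar\Phi=1-\Phi$ and $z(u)=\bar\Phi^{-1}(u)$, and $|\cdot|$ for the Euclidean norm. For $0<\delta<1$ we put
$$L=\log(p/\delta),\qquad \lambda=\sqrt{L/n},\qquad \epsilon=\frac{L+\log\log n}{n},\qquad \omega_r=\sqrt{2+2r}.$$
We always have $L\le n/3$, so that $\lambda^2\le\epsilon\le2\lambda$.

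## 3. The sharp minimax value of the cluster separation

Let $r_0=23-16\sqrt2\approx0.373$.

**Theorem 1.** *Fix $\delta_0\in(0,1)$ and $r\in(r_0,1]$. There are positive constants $c_*,C_*,p_0$, depending only on $(\delta_0,r)$, such that for $p\ge p_0$, $0<\delta\le\delta_0$ and $L\le c_*n$,*
$$\left|\,\eta^*_{r,1}(\delta)-\omega_r\,\frac{z(\delta/p^2)+z(\delta/p)}{\sqrt n}\,\right|\le C_*\left(\frac1{\sqrt{nL}}+\frac{L+\log\log n}{n}\right).\tag{1}$$
*The upper bound is attained by Algorithm 1 below. The lower bound holds for every $r\in(0,1]$, even if the margins are known to be standard Gaussian.*

For the class of [2] we have $\omega_1=2$, with the following consequences.

**Corollary 1.** *Let $p\to\infty$ and $\log p=o(n)$, and fix $\gamma>0$.*

*(i) If $\gamma<4+2\sqrt2$, then $\mathcal E_{1,1}\big(\gamma\sqrt{\log(p)/n}\big)\to1$.*

*(ii) If $\gamma>4+2\sqrt2$, then*
$$\mathcal E_{1,1}\big(\gamma\sqrt{\log(p)/n}\big)=p^{-A(\gamma)+o(1)},\qquad A(\gamma)=\frac{\gamma^2}{32}+\frac2{\gamma^2}-\frac32>0.$$

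*(iii) If $(\log p)^3=O(n)$, then for each fixed $\delta\in(0,1)$,*
$$\eta^*_{1,1}(\delta)=(4+2\sqrt2)\sqrt{\frac{\log p}{n}}-\frac{1+\sqrt2}{2}\,\frac{\log\log p}{\sqrt{n\log p}}+O\!\left(\frac1{\sqrt{n\log p}}\right).$$

The least favorable matrices contain about $p/4$ pairs of variables with correlation $-r$. Each pair is either a group, or is split by a weak correlation with one of about $p/4$ candidate variables. Perfect anticorrelation is not needed for a sharp transition. For instance, $r=1/2$ corresponds to the within-group correlation in Example 1 of [2] and gives the constant $(2+\sqrt2)\sqrt3$.

A split pair consists of two singletons. The next result shows that excluding small clusters makes the problem strictly easier.

**Theorem 2.** *Fix $\delta\in(0,1)$. Let $p\to\infty$, $\log p=o(n)$, $2\le m\le p/4$ and $\log(p/m)/\log p\to\kappa\in[0,1]$. Then*
$$\sqrt2+\sqrt{2+2\kappa}-o(1)\ \le\ \frac{\eta^*_{1,m}(\delta)}{\sqrt{\log(p)/n}}\ \le\ \min\Big\{4\sqrt2,\ 2\sqrt{2+2\kappa}+4\sqrt\kappa\Big\}+o(1).$$
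*In particular, the ratio tends to $2\sqrt2$ if and only if $m=p^{1-o(1)}$.*

**Remark 1.** These results determine the constant for the full class of [2] whenever $p\to\infty$ and $\log p=o(n)$. They do not determine it for the subclasses with $r\le r_0$, or with $m\ge2$ and $\kappa>0$.

## 4. Optimal estimation via standardized Cord

The procedure of [2] estimates $R$ through Kendall's tau. At independence, the asymptotic standard deviation of that estimator exceeds the efficient one by a factor $\pi/3$. We use normal scores instead. Let
$$q_i=n\int_{(i-1)/n}^{i/n}\Phi^{-1}(u)\,du,\qquad q=(q_1,\dots,q_n).$$
Form the unit vector $\mathbf s_a\in\mathbb R^n$ by replacing the $i$-th smallest observation of $X_a$ by $q_i/|q|$. Set
$$\widehat R_{ab}=\langle\mathbf s_a,\mathbf s_b\rangle,\qquad \widehat\sigma_{ab}=|\mathbf s_a-\mathbf s_b|,\qquad \widehat{\mathrm{Cord}}(a,b)=\max_{c\ne a,b}|\widehat R_{ac}-\widehat R_{bc}|.$$
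Here $\widehat\sigma_{ab}$ estimates $\sigma_{ab}=\sqrt{2-2R_{ab}}$.

**Algorithm 1**

- Input: the data, $t>0$ and $\beta>0$.
- Join $a$ and $b$ by an edge when $\widehat{\mathrm{Cord}}(a,b)\le\widehat\sigma_{ab}\,t/\sqrt n+\beta$.
- Output: the partition $\widehat G$ into connected components.

This is a single-linkage rule, with cost $O(pn\log n+p^2n+p^3)$. Its analysis begins with error bounds whose leading terms are exactly Gaussian.

**Proposition 1.** *There are absolute constants $c_0,C_0>0$ with the following property. Let $L\le c_0n$ and let $R$ be any correlation matrix. There are random variables $g_{ac},g_{abc}$, each standard normal or identically zero, and an event $\Omega$ of probability at least $1-\delta/2$. On $\Omega$, these variables are at most $4\sqrt L$ in absolute value and, for all distinct $a,b,c$, with $\Delta=R_{ac}-R_{bc}$,*
$$|\widehat R_{ac}-R_{ac}|\le|g_{ac}|/\sqrt n+C_0\epsilon,\tag{2}$$
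$$|\widehat R_{ac}-\widehat R_{bc}-\Delta|\le\sigma_{ab}|g_{abc}|/\sqrt n+C_0(\lambda|\Delta|+\epsilon),\tag{3}$$
$$|\widehat\sigma_{ab}-\sigma_{ab}|\le C_0\sqrt\epsilon.\tag{4}$$

By (3), negatively correlated pairs are the noisiest. Positive semi-definiteness limits how many of them can be poorly separated.

**Lemma 1.** *(i) For $0<\theta\le1$, at most $p/\theta$ unordered pairs satisfy both $R_{ab}\le-\theta$ and $\mathrm{Cord}(a,b)\le\theta/2$.*

*(ii) If $a$ and $b$ lie in different groups, neither a singleton, then $R_{ab}\ge-(1+\mathrm{Cord}(a,b))/3$.*

**Proposition 2.** *There are absolute constants $c_1,C_1>0$ with the following property. Let $\theta,r\in(0,1]$ and*
$$t=z\Big(\frac{\delta}{8p^2}\Big),\qquad t'=z\Big(\frac{\theta\delta}{16p}\Big).$$
*Assume that $L\le c_1n$, $\beta\ge C_1\epsilon$ and $14\lambda+3\beta\le\theta/2$. Suppose that $R_{ab}\ge-r$ whenever $0<\mathrm{Cord}(a,b)\le\theta/2$, and that*
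$$\mathrm{MCord}(R)>\frac{\max\{2\omega_\theta t,\ \omega_r(t+t')\}}{\sqrt n}+3\beta.\tag{5}$$
*Then Algorithm 1 returns $G(R)$ with probability at least $1-\delta$.*

We prove Proposition 1 in Appendix A.2, and Lemma 1 and Proposition 2 in Appendix A.3.

**Remark 2.** The inputs $t$ and $\beta$ do not depend on $r$ or $\theta$. Theorem 1 uses $\beta=C_1\epsilon$. When $L=o(n)$, the explicit choice $\beta=\epsilon^{3/4}$ is eventually admissible and is $o(\lambda)$. It therefore attains the sharp constant and the exponent in Corollary 1(ii).

## APPENDIX A: PROOFS

We use the following standard facts. A change of variable in the Gaussian integral gives
$$\bar\Phi(v+h)\le e^{-vh-h^2/2}\,\bar\Phi(v),\qquad h\ge0.\tag{6}$$
Hence $0\le z(u/A)-z(u)\le\log(A)/z(u)$ for $A\ge1$ and $u<1/2$. With $\ell=\log(1/u)$, we have $z(u)\le\sqrt{2\ell}$ and
$$z(u)=\sqrt{2\ell}-\frac{\log\ell}{2\sqrt{2\ell}}+O(\ell^{-1/2})\qquad(u\to0).\tag{7}$$
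By Gaussian concentration, a 1-Lipschitz function of $\mathbf W\sim\mathcal N(0,I_n)$ deviates from its mean by more than $4\sqrt L$ with probability at most $2e^{-8L}$. Since $\sqrt n-1\le\mathbf E|\mathbf W|\le\sqrt n$, it follows that
$$\mathbf P\Big(\big||\mathbf W|/\sqrt n-1\big|>5\lambda\Big)\le2e^{-8L}.\tag{8}$$

### A.1. Minimax lower bounds

Both lower bounds reduce to one testing problem. Let $\mathbf V_1,\dots,\mathbf V_k,\mathbf W_1,\dots,\mathbf W_N$ be independent $\mathcal N(0,I_n)$ vectors. Independently of them, draw i.i.d. labels $J_1,\dots,J_N$ with $\mathbf P(J_i=0)=1/2$ and $\mathbf P(J_i=j)=1/(2k)$ for $1\le j\le k$. Put
$$\mathbf U_i=\begin{cases}\mathbf W_i,&J_i=0,\\ \rho\mathbf V_{J_i}+\sqrt{1-\rho^2}\,\mathbf W_i,&J_i\ne0.\end{cases}\tag{9}$$

**Lemma 2.** *For each $\delta_0\in(0,1)$ there are $B,c_2,p_0>0$ with the following property. Let $p\ge p_0$, $0<\delta\le\delta_0$, $L\le c_2n$, $1\le k\le p$ and $N\ge p/5$. Let $\rho=\mu/\sqrt n$, where*
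$$\mu=z\Big(\frac\delta{pk}\Big)+z\Big(\frac\delta p\Big)-B\Big(\frac1{\sqrt L}+\frac L{\sqrt n}\Big).$$
*Then $0<\rho\le4\lambda$, and every estimator of $(\mathbf 1\{J_i=0\})_{i\le N}$ based on the $\mathbf U_i$ and $\mathbf V_j$ errs with probability greater than $\delta$.*

*Proof.* Write $x=z(\delta/(pk))$ and $y=z(\delta/p)$. We choose $B$ at the end, in terms of $\delta_0$ and absolute constants. Given $B$, take $p_0$ large and $c_2$ small so that
$$\sqrt L\le y\le x\le2\sqrt L,\qquad B(L^{-1/2}+L/\sqrt n)\le y/2,\qquad\lambda\le1/10.$$
Then $\sqrt L\le\mu\le4\sqrt L$, which gives the bounds on $\rho$.

Given $\mathbf V=(\mathbf V_1,\dots,\mathbf V_k)$, let $P_j$ be the law of a vector (9) with label $j$. Let $f_j$ be its density, and let $\Lambda_j=f_j/f_0$.

*Step 1: the true likelihood ratio can be small.* Suppose that $||\mathbf V_j|/\sqrt n-1|\le5\lambda$. At the point $\rho\mathbf V_j+\sqrt{1-\rho^2}\,\mathbf W$,
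$$\log\Lambda_j=-\frac n2\log(1-\rho^2)+\frac{\rho^2}2\big(|\mathbf V_j|^2-|\mathbf W|^2\big)+\rho\sqrt{1-\rho^2}\,|\mathbf V_j|\,g,$$
where $g=\langle\mathbf V_j,\mathbf W\rangle/|\mathbf V_j|$ is standard normal. Outside an event of probability $4e^{-8L}\le\delta/p$, we have $|g|\le4\sqrt L$ and $||\mathbf W|/\sqrt n-1|\le5\lambda$. The three terms then equal $\mu^2/2$, $0$ and $\mu g$, each up to $O(\mu\lambda\sqrt L)$. Consequently, for an absolute constant $C_2$,
$$P_j(\Lambda_j\le k)\ge\bar\Phi\big(\psi(\mu)+C_2L/\sqrt n\big)-\delta/p,\qquad\psi(v)=\frac v2-\frac{\log k}v.$$

Since $\bar\Phi(x)/\bar\Phi(y)=1/k$, inequality (6) gives $\log k\ge(x^2-y^2)/2$. Thus $\psi(x+y)\le y$. Also $\psi'\ge1/2$, so for $B\ge2C_2$,
$$\psi(\mu)+C_2L/\sqrt n\le y-h,\qquad h=\frac B{2\sqrt L}\le \frac y4.$$
By (6) again, $\bar\Phi(y-h)\ge e^{h(y-h)}\delta/p\ge e^{B/4}\delta/p$. Hence
$$P_j(\Lambda_j\le k)\ge\nu:=(e^{B/4}-1)\,\delta/p.\tag{10}$$

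*Step 2: the other likelihood ratios are small.* Let $Q_j=P_j(\,\cdot\mid\Lambda_j\le k)$. This law depends only on $\mathbf V_j$. It is well defined because $\Lambda_j(u)\to0$ as $|u|\to\infty$. For $M>3$, set
$$b(\mathbf V)=\frac1k\sum_{j=1}^kQ_j\Big(\sum_{1\le l\le k,\ l\ne j}\Lambda_l>Mk\Big).$$
For each $u$, averaging $f_l(u)$ over $\mathbf V_l$ gives $f_0(u)$, so $\mathbf E\Lambda_l(u)=1$. Independence of the $\mathbf V_l$ and Markov's inequality yield $\mathbf E\,b(\mathbf V)\le1/M$.

Call $\mathbf V$ good if $b(\mathbf V)\le1/2$ and every $\mathbf V_j$ satisfies the assumption of Step 1. For $p_0$ large, $\mathbf V$ is good with probability at least $1-2/M-2pe^{-8L}\ge1-3/M$.

*Step 3: the Bayes risk.* Given $\mathbf V$, the smallest error probability for deciding whether one label is zero is
$$e(\mathbf V)=\frac12\int\min\Big(f_0,\frac1k\sum_{j=1}^kf_j\Big)=\frac1{2k}\sum_{j=1}^k\int\min\Big(1,\frac k{\sum_{l=1}^k\Lambda_l}\Big)\,dP_j.$$
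Restrict the $j$-th integral to the set where $\Lambda_j\le k$ and $\sum_{l\ne j}\Lambda_l\le Mk$. For good $\mathbf V$, (10) then gives $e(\mathbf V)\ge\nu/(4(M+1))$.

Given $\mathbf V$, the pairs $(J_i,\mathbf U_i)$ are independent, so the posterior factorizes. The largest conditional probability of making all $N$ decisions correctly is therefore $(1-e(\mathbf V))^N$. Every estimator thus errs with probability at least
$$(1-3/M)(1-e^{-A\delta}),\qquad A=\frac{e^{B/4}-1}{20(M+1)}.$$
Choose $M$ with $1-3/M>\delta_0$. Then choose $B\ge2C_2$ so that this expression exceeds $\delta_0$ at $\delta=\delta_0$. The expression is concave in $\delta$ and vanishes at zero, so it exceeds $\delta$ on $(0,\delta_0]$. □

In the next two constructions, $U_i$ and $V_j$ denote the scalar variables whose samples are $\mathbf U_i$ and $\mathbf V_j$.

*Proof of the lower bound in Theorem 1.* Apply Lemma 2 with $N=k=\lfloor p/4\rfloor$. Take $c_*$ small enough that $\rho\le r/3$. Let $T_1,\dots,T_k$ be further independent standard normal variables. We arrange the $p$ variables in $2k$ cells.

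- For each $i\le k$, one cell consists of the two variables
$$Y_i^\pm=\sqrt{\tfrac{1-r}2}\,T_i\pm\sqrt{\tfrac{1+r}2}\,U_i.$$
- For each $j\le k$, one cell consists of two copies of $V_j$. The remaining $p-4k$ variables are further copies of $V_1$ and join its cell.

Given the labels, the data are $n$ independent observations from $\mathcal N(0,R)$ for a correlation matrix $R$. Correlations within a cell equal $-r$ or $1$. Correlations between cells are at most $\rho$ in absolute value. In particular, all entries are at least $-r$.

If $a$ and $b$ lie in different cells, taking $c$ to be another member of the cell of $a$ gives
$$\mathrm{Cord}(a,b)\ge r-\rho\ge2\rho\ge\omega_r\rho.$$
Two copies of $V_j$ have Cord zero. Finally, $Y_i^+-Y_i^-=\omega_rU_i$, so this pair has Cord zero if $J_i=0$, and Cord $\omega_r\rho$ otherwise.

Thus $\mathrm{MCord}(R)\ge\omega_r\rho$, and $G(R)$ determines which labels are zero. The data can be simulated from the $\mathbf U_i$ and $\mathbf V_j$ without knowing the labels. Lemma 2 therefore gives $\mathcal E_{r,1}(\eta)>\delta$ for all $\eta<\omega_r\rho$, so $\eta^*_{r,1}(\delta)\ge\omega_r\rho$. Since $z(\delta/(pk))\ge z(\delta/p^2)-\log(5)/\sqrt L$, the lower bound in (1) follows. □

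*Proof of the lower bound in Theorem 2.* Apply Lemma 2 with $k=\lfloor p/(4m)\rfloor$ and $N=p-(2k+1)m\ge p/4$. The $p$ variables are:

- $U_1,\dots,U_N$;
- $m$ copies of each $V_j$;
- for each $j\in\{0,\dots,k\}$, $m$ further variables of the form (9), with fixed label $j$ and independent noise.

The last variables can be simulated from $\mathbf V$.

Variables of the form (9) with the same label have Cord zero, as do copies of the same $V_j$. If two labels differ, one of them is some $j\ge1$, and comparison with $V_j$ gives Cord at least $\rho$. As $m\ge2$, a copy of $V_j$ has Cord at least $1-\rho\ge\rho$ with any variable that is not a copy of $V_j$.

So all groups have size at least $m$, and $\mathrm{MCord}(R)\ge\rho$. The partition determines the labels. Lemma 2 gives $\eta^*_{1,m}(\delta)\ge\rho$. Since $\log k=(\kappa+o(1))\log p$, (7) shows that
$$\rho=\big(\sqrt{2+2\kappa}+\sqrt2+o(1)\big)\sqrt{\log(p)/n}.\qquad\square$$

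**Remark 3.** Singular matrices are not essential. Adding independent noise and rescaling replaces $R$ by $(1-\zeta)R+\zeta I$. This preserves $G(R)$, multiplies MCord by $1-\zeta$, and cannot reduce the Bayes risk. Letting $\zeta\downarrow0$ gives the same lower bounds over positive definite matrices.

### A.2. Gaussian error bounds: Proof of Proposition 1

Bold letters denote the vectors of $n$ observations of the corresponding variables. All implied constants in this subsection are absolute, and $c_0$ is small. Put
$$S_{ac}=\langle\mathbf Y_a,\mathbf Y_c\rangle/n,\qquad\mathbf u_a=\mathbf Y_a/|\mathbf Y_a|,\qquad\mathbf d_a=\mathbf s_a-\mathbf u_a.$$
The samples of $X_a$ and $Y_a$ have the same ranks almost surely.

We use the following bound from [1, Corollary 6.14]. If $\mu_n$ is the empirical measure of $n\ge3$ independent standard normal variables, then its quadratic Wasserstein distance to $\mathcal N(0,1)$ satisfies
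$$\mathbf E\,W_2^2\big(\mu_n,\mathcal N(0,1)\big)\le C\log\log(n)/n.$$
By the quantile formula for $W_2$ and Jensen's inequality, $|\mathrm{sort}(\mathbf Y_a)-q|^2\le nW_2^2$. Sorting is 1-Lipschitz. Hence, with probability at least $1-2e^{-8L}$,
$$|\mathrm{sort}(\mathbf Y_a)-q|\le\sqrt{C\log\log n}+4\sqrt L.\tag{11}$$

Let $\Omega$ be the event on which the following hold, for the variables defined in the steps below.

- Inequality (11) holds for every $a$.
- We have $||\mathbf Z|/\sqrt n-\mathrm{sd}(Z)|\le5\lambda\,\mathrm{sd}(Z)$ for every $Z$ among $Y_a$, $Y_a\pm Y_b$, $Z_{ac}$ and $H_{abc}$.
- All of $g'_{ac}$, $g_{ac}$ and $g_{abc}$ are at most $4\sqrt L$ in absolute value.

There are at most $8p^3$ conditions, each failing with probability at most $2e^{-8L}$. Thus $\mathbf P(\Omega^c)\le16p^3(\delta/p)^8\le\delta/2$. The bounds below hold on $\Omega$. By polarization, $S_{ac}=R_{ac}+O(\lambda)$.

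*Step 1: replacing ranks by the latent observations.* For nonzero vectors, $\big|v/|v|-w/|w|\big|\le2|v-w|/|w|$. So (11) gives $|\mathbf d_a|=O(\sqrt\epsilon)$. Moreover, $|\mathbf u_a-\mathbf Y_a/\sqrt n|\le5\lambda$ and $|\mathbf Y_a-\mathbf Y_b|/\sqrt n=\sigma_{ab}+O(\lambda)$. This proves (4).

Write $\mathbf Y_c=R_{ac}\mathbf Y_a+\sqrt{1-R_{ac}^2}\,\mathbf W$, with $\mathbf W$ standard Gaussian and independent of $\mathbf Y_a$. Since $\mathbf d_a$ depends only on $\mathbf Y_a$, the variable $g'_{ac}=\langle\mathbf d_a,\mathbf W\rangle/|\mathbf d_a|$ is standard normal. If $|R_{ac}|=1$, set $g'_{ac}=0$.

Both $\mathbf s_a$ and $\mathbf u_a$ are unit vectors, so $\langle\mathbf d_a,\mathbf u_a\rangle=-|\mathbf d_a|^2/2$. Therefore
$$|\langle\mathbf d_a,\mathbf u_c\rangle|\le\frac{|\mathbf Y_a||\mathbf d_a|^2/2+|\mathbf d_a||g'_{ac}|}{|\mathbf Y_c|}=O(\epsilon).$$
Expanding $\langle\mathbf u_a+\mathbf d_a,\mathbf u_c+\mathbf d_c\rangle$ gives
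$$\widehat R_{ac}=\frac{S_{ac}}{\sqrt{S_{aa}S_{cc}}}+O(\epsilon).\tag{12}$$
A Taylor expansion then yields
$$\widehat R_{ac}-R_{ac}=S_{ac}-\tfrac12R_{ac}(S_{aa}+S_{cc})+O(\epsilon).\tag{13}$$

*Step 2: proof of (2).* If $|R_{ac}|=1$, the main term in (13) vanishes, and we set $Z_{ac}=g_{ac}=0$. Otherwise let
$$\xi_\pm=\frac{Y_a\pm Y_c}{\sqrt{2\pm2R_{ac}}},\qquad Z_{ac}=\frac{\xi_++\xi_-}{\sqrt2},\qquad Z'_{ac}=\frac{\xi_+-\xi_-}{\sqrt2}.$$
Then $Z_{ac}$ and $Z'_{ac}$ are independent standard normal variables, and
$$Y_aY_c-\tfrac12R_{ac}(Y_a^2+Y_c^2)=(1-R_{ac}^2)\,Z_{ac}Z'_{ac}.$$
The variable $g_{ac}=\langle\mathbf Z_{ac},\mathbf Z'_{ac}\rangle/|\mathbf Z_{ac}|$ is standard normal. The main term in (13) is bounded in absolute value by $(1+5\lambda)|g_{ac}|/\sqrt n\le|g_{ac}|/\sqrt n+20\lambda^2$.

*Step 3: proof of (3).* Set
$$\bar\rho=\tfrac12(R_{ac}+R_{bc}),\qquad D=Y_a-Y_b,\qquad H=H_{abc}=Y_c-\tfrac12\bar\rho\,(Y_a+Y_b).$$
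Then $\mathrm{var}(D)=\sigma_{ab}^2$, $\mathrm{cov}(D,H)=\Delta$, and
$$\mathrm{var}(H)=1-2\bar\rho^2+\tfrac12\bar\rho^2(1+R_{ab})\le1.$$
Subtracting two instances of (13) gives
$$\widehat R_{ac}-\widehat R_{bc}=\frac{\langle\mathbf D,\mathbf H\rangle}n+\Delta\Big(1-\frac{S_{aa}+S_{bb}+2S_{cc}}4\Big)+O(\epsilon)=\frac{\langle\mathbf D,\mathbf H\rangle}n+O(\lambda|\Delta|+\epsilon).$$
If $\mathrm{var}(H)=0$, then $\Delta=0$ and (3) holds with $g_{abc}=0$.

Otherwise write $D=\Delta H/\mathrm{var}(H)+D'$, where $D'$ is independent of $H$ and $\mathrm{sd}(D')\le\sigma_{ab}\le2$. We have $\langle\mathbf D',\mathbf H\rangle=\mathrm{sd}(D')|\mathbf H|\,g_{abc}$, where $g_{abc}$ is standard normal, or is set to zero if $D'=0$. Hence
$$\frac{\langle\mathbf D,\mathbf H\rangle}n=\Delta\big(1+O(\lambda)\big)+\mathrm{sd}(D')\frac{|\mathbf H|}n\,g_{abc}.$$
The last term is bounded in absolute value by $\sigma_{ab}|g_{abc}|/\sqrt n+40\lambda^2$. This proves (3). □

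### A.3. Proof of exact recovery

*Proof of Lemma 1.* (i) We use the classical variance argument of the Plotkin bound. Fix $a$, and let $\mathcal B_a$ be the set of $b$ that satisfy both conditions. For distinct $b,b'\in\mathcal B_a$,
$$R_{bb'}\le R_{ab'}+\mathrm{Cord}(a,b)\le-\theta/2.$$
All correlations between distinct members of $\mathcal B_a\cup\{a\}$ are thus at most $-\theta/2$. The variance of the sum of these variables is at most $(|\mathcal B_a|+1)(1-|\mathcal B_a|\theta/2)$. It is non-negative, so $|\mathcal B_a|\le2/\theta$. Summing over $a$ counts each pair twice.

(ii) Choose $a'\ne a$ in the group of $a$, and $b'\ne b$ in the group of $b$. The four correlations between $\{a,a'\}$ and $\{b,b'\}$ all equal $R_{ab}$. Both $R_{aa'}$ and $R_{bb'}$ are at most $R_{ab}+\mathrm{Cord}(a,b)$. Hence
$$0\le\mathrm{var}(Y_a+Y_{a'}+Y_b+Y_{b'})\le4+12R_{ab}+4\,\mathrm{Cord}(a,b).\qquad\square$$

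*Proof of Proposition 2.* Note that $t\le3\sqrt L$. Write each unordered pair as $(a,b)$ with $a<b$. Fix a spanning tree in each group of $G(R)$. For each pair in different groups, fix an index $c(a,b)$ that attains $\mathrm{Cord}(a,b)$. Call such a pair *exceptional* if it satisfies the two conditions of Lemma 1(i). These choices depend only on $R$.

Consider the following three events.

1. We have $|g_{abc}|\le t$ for every tree edge $(a,b)$ and every $c\ne a,b$. This involves at most $p^2$ variables and fails with probability at most $\delta/4$.
2. We have $|g_{ab\,c(a,b)}|\le t$ for every pair in different groups. This fails with probability at most $\delta/8$.
3. We have $|g_{ab\,c(a,b)}|\le t'$ for every exceptional pair. By Lemma 1(i), this fails with probability at most $\delta/8$.

These events and $\Omega$ hold together with probability at least $1-\delta$. We work on their intersection.

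For a tree edge, $\Delta=0$ for every $c$. By (3) and (4),
$$\widehat{\mathrm{Cord}}(a,b)\le\sigma_{ab}t/\sqrt n+C_0\epsilon\le\widehat\sigma_{ab}t/\sqrt n+4C_0\epsilon.$$
If $C_1\ge4C_0$, the algorithm keeps every tree edge, so every group is connected.

Now let $a,b$ lie in different groups, and put $w=\sigma_{ab}(t+|g_{ab\,c(a,b)}|)/\sqrt n\le14\lambda$. By (3) and (4), the pair is not joined if
$$(1-C_0\lambda)\,\mathrm{Cord}(a,b)>w+\beta+4C_0\epsilon.$$
Take $c_1\le c_0$ small enough that $C_0\lambda\le1/2$. Then $(1-C_0\lambda)^{-1}\le1+2C_0\lambda\le2$. With $C_1=36C_0$, it therefore suffices that
$$\mathrm{Cord}(a,b)>w+3\beta.\tag{14}$$
There are three cases.

- If $\mathrm{Cord}(a,b)>\theta/2$, then (14) follows from $14\lambda+3\beta\le\theta/2$.
- If $R_{ab}>-\theta$, then $w\le2\omega_\theta t/\sqrt n$, and (14) follows from (5).
- Otherwise the pair is exceptional and $R_{ab}\ge-r$. Then $w\le\omega_r(t+t')/\sqrt n$, and (14) again follows from (5).

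No edge joins different groups, so $\widehat G=G(R)$. □

### A.4. Minimax upper bounds and proof of Corollary 1

*Proof of the upper bound in Theorem 1.* The condition $r>r_0$ is equivalent to $2\sqrt2<(1+2^{-1/2})\,\omega_r$. We can therefore fix $\theta\in(0,1]$, depending only on $r$, with
$$2\omega_\theta<(1+2^{-1/2})\,\omega_r.$$
By (7) and $\log(p^2/\delta)\le2L$, we have $t'/t\ge2^{-1/2}-o(1)$ as $p\to\infty$, uniformly in $\delta$. For $p\ge p_0$, the maximum in (5) is thus $\omega_r(t+t')$.

Take $\beta=C_1\epsilon$. For $c_*$ small, Proposition 2 applies and gives
$$\eta^*_{r,1}(\delta)\le\omega_r(t+t')/\sqrt n+3C_1\epsilon.$$
By (6), $t+t'=z(\delta/p^2)+z(\delta/p)+O(L^{-1/2})$, with a constant that depends on $\theta$. This proves (1). □

*Proof of the upper bound in Theorem 2.* There are no singletons. By Lemma 1(ii), Proposition 2 applies with $\beta=C_1\epsilon$, any fixed $\theta\in(0,1]$, and $r=(1+\theta/2)/3$. We have $t\sim2\sqrt{\log p}$ and $t'\sim\sqrt{2\log p}$. Letting $\theta\downarrow0$ bounds the upper limit of the ratio by
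$$\max\big\{4\sqrt2,\ (2+\sqrt2)\sqrt{8/3}\big\}=4\sqrt2.$$

The second bound matters only if $\kappa<1$. For it we use the familiar device of clustering against a random subsample. Form a set $\mathcal T$ by including each index with probability $(\log p)^2/m$, independently of the other indices and of the data. By the inequalities of Markov and Chernoff, with probability tending to one, $|\mathcal T|\le(p/m)(\log p)^3=p^{\kappa+o(1)}$ and $\mathcal T$ contains at least three members of every group.

For such a set, restricting the maximum in $\mathrm{Cord}(a,b)$ to $c\in\mathcal T\setminus\{a,b\}$ does not change its value. Indeed, any $c\ne a,b$ can be replaced by a member of its group in $\mathcal T\setminus\{a,b\}$. Let $\widehat{\mathrm{Cord}}_{\mathcal T}$ be the empirical version of this restricted maximum.

Fix $\zeta>0$. Conditionally on $\mathcal T$, union bounds show that, with probability tending to one uniformly in $R$,
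$$\max_{a\le p,\ c\in\mathcal T}|g_{ac}|\le(\sqrt{2+2\kappa}+\zeta)\sqrt{\log p},\qquad\max_{b,c\in\mathcal T}|g_{bc}|\le(2\sqrt\kappa+\zeta)\sqrt{\log p},$$
where the maxima run over distinct indices. On $\Omega$, inequality (2) then gives, for large $p$, all $b\in\mathcal T$ and all $a\ne b$,
$$\big|\widehat{\mathrm{Cord}}_{\mathcal T}(a,b)-\mathrm{Cord}(a,b)\big|\le\tau:=\big(\sqrt{2+2\kappa}+2\sqrt\kappa+3\zeta\big)\sqrt{\log(p)/n}.$$

Join $a$ to $b\in\mathcal T$ when $\widehat{\mathrm{Cord}}_{\mathcal T}(a,b)\le\tau$. If $\mathrm{MCord}(R)>2\tau$, the edges are exactly the within-group pairs with an endpoint in $\mathcal T$. The connected components are then the groups. The failure probability is at most $\delta/2+o(1)$, so $\eta^*_{1,m}(\delta)\le2\tau$ eventually. Letting $\zeta\downarrow0$ completes the proof. □

*Proof of Corollary 1.* (i) For every fixed $\delta\in(0,1)$, (1) and (7) give $\eta^*_{1,1}(\delta)\sim(4+2\sqrt2)\sqrt{\log(p)/n}$. If $\gamma<4+2\sqrt2$, the risk therefore eventually exceeds every $\delta<1$.

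(ii) Take $\delta=p^{-A}$ with $A>0$ fixed. Then (1) and (7) give
$$\eta^*_{1,1}(p^{-A})\sim\gamma(A)\sqrt{\log(p)/n},\qquad\gamma(A)=2\sqrt{4+2A}+2\sqrt{2+2A}.$$
The function $\gamma(\cdot)$ is an increasing bijection from $(0,\infty)$ onto $(4+2\sqrt2,\infty)$. Its inverse is $A(\cdot)$, because $\sqrt{2+2A}=\gamma/4-2/\gamma$ when $\gamma=\gamma(A)$. For any $0<A_1<A(\gamma)<A_2$, the risk thus eventually lies between $p^{-A_2}$ and $p^{-A_1}$.

(iii) If $(\log p)^3=O(n)$ and $\delta$ is fixed, the right-hand side of (1) is $O(1/\sqrt{n\log p})$. By (7),
$$z(\delta/p^2)+z(\delta/p)=(2+\sqrt2)\sqrt{\log p}-\frac{1+\sqrt2}4\,\frac{\log\log p}{\sqrt{\log p}}+O\Big(\frac1{\sqrt{\log p}}\Big).$$
Multiplying by $\omega_1/\sqrt n=2/\sqrt n$ gives the expansion. □
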